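# A Short Proof of the Consensus Bound for Decentralized Event-Triggered Learning with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai et al. showed that $N$ agents which learn their unknown dynamics by event-triggered Gaussian process regression reach average consensus up to an error $2N\underline\eta/c$, with probability at least $1-N\delta$. Here $c$ is the control gain and $\underline\eta$ is the prediction error bound at the noise level. We give a short proof that needs no Lyapunov function and no classification of the agents, and it lowers the bound to $\sqrt N\,\underline\eta/c$. The premises are those of the original: the states remain in a compact interval, and the standard Gaussian process error bound, with a sufficiently fine grid, is taken to hold for data recorded in closed loop. We need the latter for only one data set per agent.

## I. Introduction

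A multi-agent system (MAS) with partly unknown dynamics can compensate for them with a model learned from data. Gaussian process (GP) regression suits this task because it comes with computable error bounds [2]. Umlauft and Hirche [3] used such bounds to decide when a single system should take a new sample. Event-triggered learning was later carried over to cooperative control, with a Lyapunov analysis and an exclusion of Zeno behavior [4], and to networked systems with computational delays [5].

For average consensus, Dai, Yang, Xu, Liu, Hattab and Hirche [1] combined a decentralized trigger with an auxiliary dynamics and proved an ultimate bound on the consensus error. Their proof uses a quadratic Lyapunov function, so the local trigger conditions have to be assembled into an inequality between Euclidean norms. This takes a three-case analysis of the trigger, a partition of the agents into three sets, and a comparison of sums over these sets. We know of no shorter proof in the literature.

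In this paper, the error is measured in the maximum norm, where nothing has to be assembled. The closed loop averages past prediction errors, and the trigger bounds those errors by the tracking error or by $\underline\eta$. The limiting tracking error $m$ therefore satisfies $m\le\theta\max\{m,\underline\eta\}$ with $\theta<1$. Under the premises of [1], recalled in Section III, this proves its theorem with a bound smaller by the factor $2\sqrt N$.

The tools are classical. The maximum principle for consensus dynamics appears, for example, in [6], and small-gain arguments with upper limits in [7]. Our bound on the number of events combines a variance estimate of the type in [8] with a compactness argument known from sparse kernel regression [9]. The contribution is to observe that these tools suffice.

## II. Problem Setting and Preliminaries

We use the setting of [1]. The agents $i=1,\dots,N$ obey

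$$\dot x_i=h(x_i)+f(x_i)+g(x_i)u_i, \tag{1}$$

where $x_i$ lies in a compact interval $\mathbb X$ of length $|\mathbb X|>0$. The functions $h$ and $g$ are known, and $f$ is unknown.

**Assumption 1.** The function $g$ has no zero in $\mathbb X$.

The communication graph is undirected and connected, with neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. The target is $\bar x^*=N^{-1}\mathbf 1^Tx(0)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

**Definition 1.** The MAS achieves *$\epsilon$-average consensus* if $\limsup_{t\to\infty}\|x(t)-\mathbf 1\bar x^*\|\le\epsilon$.

This is the ultimate bound that [1] writes with $\lim$. For gains $c,\bar c>0$, the control law and the auxiliary dynamics are

$$u_i=-\frac1{g(x_i)}\Big(h(x_i)+\mu_i(x_i)+c\sum_{j\in\mathcal N_i}(\tilde x_i-\tilde x_j)+c\tilde x_i-\dot{\bar x}_i\Big), \tag{2}$$

$$\dot{\bar x}=-\bar c\,\mathcal L\bar x,\qquad \bar x(0)=x(0). \tag{3}$$

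Here $\tilde x=x-\bar x$, and $\mu_i$ is the current estimate of $f$ held by agent $i$.

**Assumption 2.** Each agent starts with a finite, possibly empty, data set and can sample at its current state at any time. A sample at the input $z$ returns $f(z)+w$. The noise variables are i.i.d. $\mathcal N(0,\sigma_n^2)$ with $\sigma_n>0$, and they are independent of $f$.

Agent $i$ adds a sample at the *event times*

$$t_i^{(\iota)}=\inf\{t>t_i^{(\iota-1)}:\rho_i(t)>0\},\qquad t_i^{(0)}=0. \tag{4}$$

The trigger function $\rho_i$, given in (9), is evaluated with the data held before the update.

## III. Event-Triggered Learning and Consensus

### A. Gaussian Process Regression

**Assumption 3.** The function $f$ is a continuous sample of a centered GP with covariance $\kappa(|x-x'|)$, where $\kappa(0)>0$ and $\kappa$ has Lipschitz constant $L_\kappa>0$.

Let agent $i$ hold inputs $z_p$ and an output vector $y$. With $k(x)=[\kappa(|x-z_p|)]_p$ and $A=[\kappa(|z_p-z_q|)]_{p,q}+\sigma_n^2I$, its posterior mean and variance are

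$$\mu_i(x)=k(x)^TA^{-1}y,\qquad \sigma_i^2(x)=\kappa(0)-k(x)^TA^{-1}k(x). \tag{5}$$

Both are continuous, and $\sigma_i>0$. For $\delta\in(0,1)$ and a grid constant $\tau>0$, put

$$\beta=2\log\Big(\frac{|\mathbb X|}{2\delta\tau}+\frac1\delta\Big),\qquad \eta_i=2\sqrt\beta\,\sigma_i,\qquad \underline\eta=2\sqrt\beta\,\sigma_n. \tag{6}$$

We call $\tau$ *admissible* for a data set if $f,\mu_i,\sigma_i$ have Lipschitz constants satisfying the condition imposed in [1]:

$$(L_f+L_\mu+\sqrt\beta L_\sigma)\tau\le\sqrt\beta\,\min_{\mathbb X}\sigma_i. \tag{7}$$

The only probabilistic tool is the bound of Lederer, Umlauft and Hirche [2, Theorem 3.1]. We include their short argument, which yields a strict inequality.

**Lemma 1.** Let Assumptions 2 and 3 hold, and let the training inputs be given. Outside an event of probability at most $\delta$, admissibility of $\tau$ implies

$$|f(x)-\mu_i(x)|<\eta_i(x)\quad\text{for all }x\in\mathbb X. \tag{8}$$

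*Proof.* Choose $\lceil|\mathbb X|/(2\tau)\rceil\le\delta e^{\beta/2}$ grid points such that every $x\in\mathbb X$ is within $\tau$ of one of them. At a grid point $z$, the error $f(z)-\mu_i(z)$ is $\mathcal N(0,\sigma_i^2(z))$. Its modulus therefore reaches $\sqrt\beta\sigma_i(z)$ with probability at most $e^{-\beta/2}$. With probability at least $1-\delta$ this happens at no grid point. Passing from the nearest grid point to $x$ costs at most the left side of (7), which gives (8). ∎

The guarantee in [1] rests on applying this bound to data collected along the trajectory; see Lemma 1 and equations (12), (21) there. We keep that premise and make it explicit.

**Convention 1.** The conclusion of Lemma 1 is taken to hold also for a data set recorded in closed loop.

This does not follow from [2], because the recorded inputs depend on $f$. In [1] the bound is used for all models of a run at once, whereas we use it only for the last model of each agent. The Appendix gives a version without the convention, at a lower confidence level.

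### B. Decentralized Event-Triggered Learning

The trigger function of [1] is

$$\rho_i=\eta_i(x_i)-\max\{c|\tilde x_i|-\sqrt{N-1}\,\underline\eta,\ \underline\eta\}. \tag{9}$$

We first check that learning stops, which also excludes Zeno behavior.

**Lemma 2.** Under Assumption 3, while the states remain in $\mathbb X$, each agent has at most $\bar M=2\lceil 8L_\kappa|\mathbb X|/\sigma_n^2\rceil$ events.

*Proof.* Completing the square in (5) shows that, for every weight vector $a$,

$$\sigma_i^2(z)\le\kappa(0)-2a^Tk(z)+a^TAa. \tag{10}$$

Cut $\mathbb X$ into $\bar M/2$ cells of length at most $\sigma_n^2/(8L_\kappa)$. Suppose that the cell of $z$ already contains two inputs $z_1,z_2$. Give each of them weight $1/2$ and use $\kappa(|z_1-z_2|)\le\kappa(0)$ to obtain

$$\sigma_i^2(z)\le\sum_{p=1}^2\big(\kappa(0)-\kappa(|z-z_p|)\big)+\tfrac12\sigma_n^2\le\tfrac34\sigma_n^2.$$

An event at $z$ requires $\rho_i\ge0$ by continuity, and hence $\sigma_i(z)\ge\sigma_n$. So no cell sees more than two events. ∎

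Every agent thus has a *final* data set. Moreover, $\rho_i\le0$ at all times $t>0$ other than event times, so at those times

$$\eta_i(x_i)\le\max\{c\|\tilde x\|_\infty,\ \underline\eta\}. \tag{11}$$

### C. Consensus Performance Analysis

**Theorem 1.** Consider the MAS (1)–(4), (9) on a connected undirected graph, under Assumptions 1–3 and Convention 1, and let $\delta\in(0,1/N)$. Suppose, as in [1, Remark 6 and Lemma 1], that the states remain in $\mathbb X$ and that $\tau$ is admissible for the final data sets. Then, with probability at least $1-N\delta$,

$$\limsup_{t\to\infty}\|x(t)-\mathbf 1\bar x^*\|_\infty\le\underline\eta/c. \tag{12}$$

In particular, the MAS achieves $\epsilon$-average consensus with $\epsilon=\sqrt N\,\underline\eta/c$. It therefore does so with the value $\epsilon=2N\underline\eta/c$ of [1, Theorem 1].

The two suppositions concern the random run. The precise meaning is that the probability that they hold while (12) fails is at most $N\delta$.

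The proof needs one fact about linear systems. Let $d_i(t)=f(x_i(t))-\mu_i(x_i(t))$ be the prediction error of the model in use at time $t$.

**Lemma 3.** The auxiliary states stay between the smallest and the largest initial state, and they converge to $\bar x^*$. Moreover,

$$c\|\tilde x(t)\|_\infty\le\int_0^t c\,e^{-c(t-s)}\|d(s)\|_\infty\,ds. \tag{13}$$

*Proof.* The matrix $P(t)=e^{-t\mathcal L}=e^{-Nt}e^{t(NI-\mathcal L)}$ has nonnegative entries, because $NI-\mathcal L$ does. Its rows sum to one, because $\mathcal L\mathbf 1=0$. Since $\mathcal L$ is symmetric and positive semidefinite with kernel $\mathbb R\mathbf 1$, we also have $P(t)\to\mathbf 1\mathbf 1^T/N$. The claims on $\bar x(t)=P(\bar ct)x(0)$ follow.

By (1)–(3), $\dot{\tilde x}=-c(I+\mathcal L)\tilde x+d$ and $\tilde x(0)=0$. Hence

$$\tilde x(t)=\int_0^te^{-c(t-s)}P(c(t-s))\,d(s)\,ds,$$

and $P$ does not increase the maximum norm. ∎

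*Proof of Theorem 1.* By Lemma 1, Convention 1 and a union bound, (8) holds for all $N$ final models with probability at least $1-N\delta$. Fix such a run. Since $\mathbb X$ is compact, there is $\theta<1$ such that $|f-\mu_i|\le\theta\eta_i$ on $\mathbb X$ for these models.

Let $m=\limsup_{t\to\infty}c\|\tilde x(t)\|_\infty$, which is finite because $x_i,\bar x_i\in\mathbb X$. The signal $d$ is bounded, since only finitely many models occur. The weight in (13) has mass below one, and its mass on any fixed interval $[0,T]$ tends to zero as $t\to\infty$. Combining (13) with (11) after the last event therefore gives

$$m\le\limsup_{t\to\infty}\|d(t)\|_\infty\le\theta\max\{m,\underline\eta\}. \tag{14}$$

As $\theta<1$, this forces $m<\underline\eta$. Since $\bar x(t)\to\mathbf 1\bar x^*$, we obtain (12). The last assertions follow from $\|\cdot\|\le\sqrt N\|\cdot\|_\infty$. ∎

**Remark 1.** The strict inequality in (8) is used only to treat $N=1$ together with the other cases. For $N\ge2$ the non-strict form in [1] suffices. Keeping the offset in (9) turns (14) into $m\le\max\{m-\sqrt{N-1}\,\underline\eta,\underline\eta\}$, so again $m\le\underline\eta$.

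If the error bound is granted for every model in use, as it is in [1], the same argument also controls the transient.

**Corollary 1.** In the setting of Lemmas 2 and 3, suppose that on $[0,T]$ the states lie in $\mathbb X$ and every model in use satisfies $|f-\mu_i|\le\eta_i$. Then

$$\|\tilde x(t)\|_\infty\le(1-e^{-ct})\,\underline\eta/c\qquad(0\le t\le T). \tag{15}$$

Consequently, the maximum in (9) equals $\underline\eta$ throughout $[0,T]$.

*Proof.* Let $m_t=\max_{s\le t}c\|\tilde x(s)\|_\infty$. By (11) and (13),

$$m_t\le(1-e^{-ct})\max\{m_t,\underline\eta\}.$$

This excludes $m_t\ge\underline\eta$ and then gives (15). ∎

**Remark 2.** Along such runs the trigger (9) coincides with the plain test $\sigma_i(x_i)>\sigma_n$, which [1] uses as a baseline. Its dependence on $N$ and on $\tilde x_i$ is never active.

## IV. Example

For the values $N=4$ and $c=1$ used in the simulations of [1], Theorem 1 lowers the guaranteed error from $8\underline\eta$ to $2\underline\eta$, and to $\underline\eta$ for each individual agent.

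No better constant follows from the inequality $\|d\|_\infty\le\max\{c\|\tilde x\|_\infty,\underline\eta\}$ alone. The constant error $d=\underline\eta\mathbf 1$ satisfies it and gives $\tilde x(t)=(1-e^{-ct})(\underline\eta/c)\mathbf 1$ on every graph.

## V. Conclusion

Under the premises of [1], its consensus theorem reduces to the scalar inequality (14). The resulting bound for each agent depends neither on the graph nor, for fixed $\delta$, on the number of agents. As in [1], the confidence level $1-N\delta$ rests on applying the GP error bound to closed-loop data.

## Appendix

This appendix is not needed for Theorem 1. It shows that Convention 1 can be dropped at the cost of a large factor in the failure probability.

**Proposition 1.** Consider the MAS (1)–(4), (9) under Assumptions 1–3. Let $x(0)$ and the initial training inputs be deterministic, and let each $x_i(0)$ be at distance at least $\underline\eta/c$ from the endpoints of $\mathbb X$. Outside an event of probability at most $2^{\bar M+1}N\delta$, the following holds. If $\tau$ is admissible for every data set of the run, then the states remain in $\mathbb X$, (15) holds for all $t$, and hence (12) holds.

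*Proof.* For each agent we build a tree of candidate input lists, each with a marked point $p$. The root is the initial list, with $p=x_i(0)$. The children of a node are defined as follows.

- If $\sigma_i(p)>\sigma_n$, there is one child, which appends $p$.
- Otherwise, let $J$ be the connected component of $\{\sigma_i\le\sigma_n\}$ that contains $p$. Each child appends one endpoint of the closed interval $J$.

The appended point becomes the marked point. By (10) with a single unit weight, $\sigma_i(p)\le\sigma_n$ at every node other than the root. Cut at depth $\bar M$, the tree has fewer than $2^{\bar M+1}$ nodes. It is deterministic, because $\sigma_i$ does not depend on the outputs.

Give the $\iota$-th input $z$ of each list the output $f(z)+w_i^{(\iota)}$, where $w_i^{(\iota)}$ is the agent's $\iota$-th noise variable. Lemma 1 applies to every node. Outside an event of the stated probability, (8) therefore holds for every candidate for which $\tau$ is admissible.

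We now show, by induction over the events, that the run uses only candidates. As long as it does, Corollary 1 applies. By (15) and Lemma 3 the states stay in the interior of $\mathbb X$, and $\rho_i=2\sqrt\beta\,(\sigma_i(x_i)-\sigma_n)$.

If $\sigma_i(x_i(0))>\sigma_n$ at the root, the first event occurs at time zero with input $x_i(0)$. In every other case, $x_i$ stays in $J$ until its next event. That event cannot occur in the interior of $J$, where $\rho_i\le0$ persists for a positive time. The new list is thus a child of the old one, and Lemma 2 bounds its depth by $\bar M$. Hence (15) holds for all time, and (12) follows from Lemma 3. ∎
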